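\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}

\title{Lower Bounds for Duplicate-Free Aggregation on Power Graphs\\ in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of avoiding duplicates when computing on the power graph $G^k$ in the CONGEST model, for constant $k\ge2$ and maximum degree $\Delta$. Barenboim and Goldenberg showed that idempotent aggregation on $G^k$ takes $O(\Delta^{\lceil k/2\rceil-1})$ rounds. For non-idempotent functions, such as sums, they first spend $O(\Delta^{k-1})$ rounds to make exactly one vertex responsible for each edge of $G^k$. They asked whether this preprocessing can be avoided. We prove the following bounds, which hold for randomized algorithms and for $n=\mathrm{poly}(\Delta)$.
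\begin{itemize}
\item Every algorithm that lists each edge of $G^k$ exactly once requires $\Omega(\Delta^{k-1}/\log n)$ rounds. Thus the preprocessing is optimal up to a logarithmic factor, although listing with repetitions takes $O(\Delta^{\lceil k/2\rceil-1})$ rounds. For $k\ge3$ our bound is polynomially larger than any bound obtainable by a two-party reduction across a cut.
\item Consider algorithms that may compute anything about the graph, but can only add and forward the input values. Their complexity for $R$ exact summations over all $k$-hop-neighborhoods is $\tilde\Theta(\Delta^{k-1}+R\cdot\Delta^{\lceil k/2\rceil-1})$, so the transformation of Barenboim and Goldenberg is nearly optimal in this class. Subtraction does not help if it inflates the number of terms, per pair and in total, only polylogarithmically.
\item In both settings, $\Delta^{k-1-o(1)}$ rounds are still required if each edge of $G^k$ may be counted $o(\log\Delta)$ times (without subtraction).
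\item The $\Delta^{k-1-o(1)}$ bounds hold even after an arbitrary centralized preprocessing, unless some vertex retains $\Delta^{k-o(1)}$ bits of it.
\end{itemize}
For algorithms that may inspect the values we prove a weaker bound: for even $k$, computing the degrees of $G^k$ requires $\Omega(\Delta^{k/2}/\log n)$ rounds.
\end{abstract}

\section{Introduction}

\subsection{Model and Results}

We consider a network $G=(V,E)$, not necessarily connected, with $n$ vertices and degrees at most $\Delta$. Vertices carry distinct $O(\log n)$-bit IDs, and start out knowing $n$, $\Delta$ and their neighbors. In the CONGEST model they communicate in synchronous rounds, an edge carries $O(\log n)$ bits per round, and local computation is free. Throughout, $k\ge2$ is a constant and $\Delta$ is sufficiently large. Hidden constants depend on $k$ and on the constant in the message size, and a tilde hides factors polylogarithmic in $\Delta$. An ordered pair $(u,v)$ is {\em close} if $1\le \mathrm{dist}_G(u,v)\le k$, that is, if $u,v$ are adjacent in $G^k$. A vertex is close to at most $\Delta^k$ others.

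Barenboim and Goldenberg \cite{BG23} accelerate algorithms for $G^k$ by letting a vertex halfway between $u$ and $v$ process the pair $(u,v)$. This reduces the cost of an aggregation step from $O(\Delta^{k-1})$ to $O(\Delta^{\lceil k/2\rceil-1})$ rounds. However, a pair may have many middle vertices, and then it is processed many times. This is harmless for a maximum, but not for a sum. Section 4.3 of \cite{BG23} offers two remedies. One is to tolerate the overcounting. The other is to select one middle vertex per pair, by exchanging BFS trees for $O(\Delta^{k-1})$ rounds. With the second remedy, $R$ exact aggregations take
\begin{equation}\label{upper}
O\big(\Delta^{k-1}+R\cdot\Delta^{\lceil k/2\rceil-1}\big)
\end{equation}
rounds. (This is stated in \cite{BG23} for even $k$. Appendix A covers all $k$.) For $R=1$ there is no speedup at all, and the conclusion of \cite{BG23} asks for a faster solution without the BFS stage. We examine this question through two problems.

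\paragraph{Proxy assignment.} In a {\em listing algorithm} every vertex outputs a set of pairs. It computes a {\em proxy assignment} if every close pair is output by exactly one vertex, its proxy, and no other pair is output. This is the task of the BFS stage. We do not restrict the algorithm, and a proxy may be located anywhere in the network.

\paragraph{Summation.} Each vertex $u$ holds a value $x_u$, and each vertex $v$ has to output the sum of $x_u$ over all $u$ close to $v$. The transformation of \cite{BG23} treats the aggregation operation as a black box. We formalize this as in the semigroup model of range searching \cite{F81}. In an {\em additive algorithm} each message consists of $O(\log n)$ ordinary bits and one {\em token}. A token created by $z$ is a signed sum, possibly empty and possibly with repetitions, of $x_z$ and of tokens that $z$ received earlier. The output of $z$ is a token too. Tokens cannot be inspected. The ordinary bits, and the choice of the sums, are arbitrary functions of everything else the vertex knows.

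Expand the output of $v$ into input values, without cancelling anything. Each resulting summand $\pm x_u$ is a {\em term} of the pair $(u,v)$. For a listing algorithm, we regard each time a pair is output as a positive term of that pair. Let $\alpha\ge1$.
\begin{itemize}
\item An execution is {\em exact with redundancy $\alpha$} if the signs of the terms of each pair add up to $1$ for close pairs and to $0$ for other pairs, each pair has at most $\alpha$ terms, and there are at most $\alpha n\Delta^k$ terms in total. A proxy assignment has redundancy $1$, and so does every correct summation without subtraction.
\item An execution {\em overcounts by at most $\alpha$} if all terms are positive, each close pair has between $1$ and $\alpha$ terms, and other pairs have none. For summation without subtraction, this says that on all nonnegative inputs each output lies between the true sum and $\alpha$ times the true sum.
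\end{itemize}
Finally, we allow each vertex $S$ bits of {\em advice}, which may depend arbitrarily on $G$ and on the random bits, but not on the values. Advice models the memory retained from preprocessing.

\paragraph{Results.} Proxy assignment requires $\Omega(\Delta^{k-1}/\log n)$ rounds, unless $S=\Omega(\Delta^k)$. Additive summation with redundancy $\alpha$ requires $\Omega(\Delta^{k-1}/(\alpha^6\log^2n))$ rounds, unless $S=\Omega(\Delta^k/\alpha^3)$ (Theorem \ref{exact}). So for a single summation with low redundancy, nothing is substantially better than sending every value to distance $k$. In contrast, maxima over all $k$-hop-neighborhoods take $k$ rounds. The advice bound also shows that the reduction of memory to about $\Delta^{k/2}$, obtained in \cite{BG23} for idempotent functions, does not extend to fast summation of this kind.

Mild overcounting is nearly as expensive. Listing or additive algorithms that overcount by at most $\alpha$ in $T\ge1$ rounds satisfy $S+T\Delta\ge\Delta^k/(2^\alpha\log\Delta)^{O(1)}$ (Theorem \ref{over}). Hence, without advice, a polynomial speedup forces $\alpha=\Omega(\log\Delta)$.

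The second term of (\ref{upper}) is necessary for all algorithms, up to a logarithmic factor (Theorem \ref{repeat}). Thus (\ref{upper}) is tight for additive algorithms of polylogarithmic redundancy, up to polylogarithmic factors. For algorithms that inspect the values, we show that a single summation takes $\tilde\Omega(\Delta^{\lfloor k/2\rfloor})$ rounds (Theorems \ref{repeat} and \ref{degree}). This is tight for $k=2$. For $k\ge3$ we do not close the gap for such algorithms.

\subsection{Our Techniques}

Two standard methods fall short here. Two-party reductions across a cut cannot exceed $\Delta^{\lfloor k/2\rfloor}$ rounds (Lemma \ref{twoparty}). Lower bounds for listing usually argue that a long output reveals many edges. But a middle vertex can list about $\Delta^k$ close pairs while knowing only about $\Delta^{\lceil k/2\rceil}$ edges. The difficulty lies in knowing which pairs to omit.

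We therefore use statistical tests. The input is a random subgraph of a fixed {\em skeleton}. A vertex that has received few bits chooses its output from a small family of lists. We design a test that each fixed list fails with exponentially small probability, so that the whole family passes it. The union of the outputs then passes the test as well. However, the set of all close pairs does not.

For exact algorithms the skeleton is a Cartesian product of $k$ locally sparse graphs. The short paths of a pair form a $k$-dimensional cube, and we test the parity of the number of its edges that are present. For overcounting the skeleton consists of many butterflies, and we test how many listed pairs are joined by a single short path. Such pairs must be underrepresented in any list that is cheap to describe and contains only close pairs.

In an additive algorithm a vertex need not know which values a token contains, or where they will end up. Section \ref{secdec} shows that the terms can nevertheless be split into lists with short descriptions. So the same tests apply.

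\subsection{Related Work}

CONGEST algorithms for power graphs were devised for coloring by Halld\'orsson, Kuhn and Maus \cite{HKM20}, for covering problems by Bar-Yehuda et al.\ \cite{BCMPP20}, and for ruling sets by Maus, Peltonen and Uitto \cite{MPU23}. Flin, Halld\'orsson and Nolin \cite{FHN24} represent $G^k$ as a multigraph, and remark that counting distinct neighbors exactly appears difficult. Dissler, Holzer and Wattenhofer \cite{DHW16} aggregate over the $k$-hop-neighborhoods of $m$ given vertices in $O(m+k)$ rounds. Neighborhood sizes can be approximated quickly from minima of random numbers, by the method of Cohen \cite{C97}. That method is not additive and does not list pairs, so Theorem \ref{over} does not apply to it.

The closest lower bound is due to Fraigniaud, Halld\'orsson and Nolin \cite{FHN20}, who showed that verifying a distance-$k$ coloring takes $\tilde\Omega(\Delta^{\lfloor(k-1)/2\rfloor})$ rounds. Two-party reductions for distance problems appear in \cite{FHW12,ACK16}, and the constructions of Section \ref{secgen} are adaptations of theirs. We are not aware of an earlier bound with exponent above $k/2$ for either of our problems. Bounding the information received by a single vertex is the method of Izumi and Le Gall \cite{IL17} and of Pandurangan, Robinson and Scquizzato \cite{PRS18} for triangle listing.

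In circuit complexity, Find et al.\ \cite{FGJKKK16} separated SUM circuits from OR circuits. There the circuit is designed for a known matrix. In our setting a known graph can be handled in $O(\Delta^{\lceil k/2\rceil-1})$ rounds, and the obstacle is the information that vertices need about the graph. We borrow three further ideas. Cutting an addition circuit at the first gates with large support is the method of Mehlhorn \cite{M79} and Pippenger \cite{P80}. The identity in Lemma \ref{corr} is a case of the reliability formula of Satyanarayana and Prabhakar \cite{SP78}. Lemma \ref{hash} is the usual probabilistic construction of lossless expanders (see \cite{CRVW02}), and Lemma \ref{fresh} combines two of them as in Slepian--Wolf coding \cite{SW73}. We prove all of these in the form we need.

\section{Decomposing the terms into lists with short descriptions}\label{secdec}

A {\em list} is a finite sequence of signed entries, with repetitions allowed. For lists $A,B$ of vertices, the {\em product} $A\times B$ is the list of all $|A||B|$ pairs of entries, with signs multiplied.

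Fix a skeleton $K$ with $n$ vertices, fixed IDs and degrees at most $\Delta$. Fix also a set $U$ of {\em sources} and a set $W$ of {\em sinks} among its vertices. The input $G$ is a spanning subgraph of $K$.

\begin{lem}\label{dec}
Fix integers $s\ge2$, $M\ge1$, and a deterministic additive algorithm with $T\ge1$ rounds and $S$ bits of advice. There is a family $\mathcal F$ of at most $2^J$ lists, $J=S+O(sT\Delta\log n)$, each with $M$ entries from $U\times W$, with the following property. For every $G$ and every execution in which no pair has more than $n$ terms, the terms of the pairs in $U\times W$ can be partitioned into:\\
(1) lists from $\mathcal F$, called blocks;\\
(2) products $A\times B$ with $|A|,|B|\ge s$;\\
(3) at most $nM$ leftover terms.\\
For a listing algorithm the same holds with $J=S+O(T\Delta\log n)$ and without products.
\end{lem}
\begin{proof}
The {\em view} of a vertex consists of its ID, its neighbors, its advice and the ordinary bits it received. There are $2^{S+O(T\Delta\log n)}$ possible views. For a listing algorithm, let $\Lambda_z$ be the output of $z$. It is determined by the view.

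For an additive algorithm, draw a signed arc into every token from each of its summands. The terms of $(u,v)$ correspond to the directed paths from $x_u$ to the output of $v$, and the sign of a term is the product of the signs on its path. We define a list $A_t$ for each token $t$, in order of creation. Call $t$ {\em light} if it is sent in a message and $|A_t|<s$, and {\em heavy} otherwise. In particular, outputs are heavy. If $t$ is created by $z$, then a summand $\pm x_z$ contributes the entry $\pm z$ to $A_t$, provided that $z\in U$. A summand $\pm t'$ contributes the list $\pm A_{t'}$, provided that $t'$ is light. Thus $A_t$ has one entry for each path from a source to $t$ whose earlier tokens are all light. Let $B_t$ have a signed entry $v$ for each path, possibly of length $0$, from $t$ to the output of a sink $v$.

Cutting every path at its first heavy token partitions the terms into the products $A_t\times B_t$, where $t$ is heavy. If such a token has $|B_t|\ge s\ge2$, then it is not an output, so $|A_t|\ge s$. These products are of type (2). Let $\Lambda_z$ be the concatenation of the remaining products whose tokens were created by $z$.

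The list $\Lambda_z$ is determined by the view of $z$ and the following data. For each received token $t'$ we give $A_{t'}$, or a mark that $t'$ is heavy. For each created token $t$ we give $B_t$, or a mark that $|B_t|\ge s$. There are at most $2T\Delta+1$ such tokens, with at most $(2n+1)^s$ possibilities each. So $\Lambda_z$ has $2^{S+O(sT\Delta\log n)}$ possible values.

In both cases, cut each $\Lambda_z$ into blocks of $M$ consecutive entries and fewer than $M$ leftover entries. Since $|\Lambda_z|\le n^3$, a block is specified by $\Lambda_z$ and $O(\log n)$ more bits. Let $\mathcal F$ consist of all blocks that can arise in this way.
\end{proof}

The family $\mathcal F$ does not depend on $G$. Below, $G$ is random and our probability bounds are uniform over deterministic algorithms. They extend to randomized algorithms, also with shared randomness, by fixing the random bits.

\section{Proxies and low-redundancy sums require $\tilde\Omega(\Delta^{k-1})$ rounds}\label{secexact}

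\subsection{High level description}

Let $d=\lfloor\Delta/(2k)\rfloor$ and $h=d^{2k+5}$. We start from a graph whose small subgraphs are sparse.

\begin{lem}\label{sparse}
There is a bipartite graph $H$ with sides $X,Y$ of size $h$ and all degrees in $[d/2,2d]$, in which every set of at most $\Delta^k$ edges can be partitioned into three forests.
\end{lem}
\begin{proof}
Include each edge independently with probability $d/h$. By the Chernoff bound, all degrees are as required with probability $1-o(1)$. The probability that some $m\le d^{k+1}$ vertices span at least $2m$ edges is at most
$$\sum_{m=1}^{d^{k+1}}(2h)^m\binom{m^2}{2m}\Big(\frac dh\Big)^{2m}\le\sum_{m=1}^{d^{k+1}}\Big(\frac{e^2m^2d^2}{2h}\Big)^m\le\sum_{m\ge1}(4/d)^m=o(1).$$
So we may assume that every subgraph on at most $2\Delta^k\le d^{k+1}$ vertices has a vertex of degree at most $3$. Remove this vertex, partition the rest by induction, and put its edges into distinct forests.
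\end{proof}

The skeleton $K$ is the Cartesian product of $k$ copies of $H$. Its vertices are the $k$-tuples over $X\cup Y$, and an edge changes one coordinate along an edge of $H$. It has $n=(2h)^k=\mathrm{poly}(\Delta)$ vertices and degrees at most $2kd\le\Delta$. The input $G$ contains each edge of $K$ independently with probability $1/2$.

A tuple $\pi=(e_1,\dots,e_k)$ of edges of $H$ spans a {\em cube} in $K$, with $2^k$ corners and $q=k2^{k-1}$ edges. The number of cubes is $P\ge(hd/2)^k\ge n(\Delta/(16k))^k$. A cube has one corner $u\in X^k$ and one corner $v\in Y^k$. These determine the cube, and we identify $\pi$ with the pair $(u,v)$. Orient the edges of the cube away from $u$. A path from $u$ to $v$ in $K$ must change every coordinate, so the paths of length at most $k$ are exactly the directed paths from $u$ to $v$ in the cube.

Let $f_\pi=1$ if $\pi$ is close in $G$, and $f_\pi=0$ otherwise. Let $\chi_\pi=1$ if $G$ contains an odd number of edges of the cube, and $\chi_\pi=-1$ otherwise. For a pair $\pi$ that is not a cube put $\chi_\pi=0$. The {\em score} $\Psi(\Lambda)$ of a list $\Lambda$ is the signed sum of $\chi_\pi$ over its entries. We show that the list of all close pairs has a large score, while a fixed list is very unlikely to have one.

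\subsection{Proof of the lower bound}

Let $\eta=2^{-q-1}(16k)^{-k}/3$ and $\gamma=\eta^2/(2\cdot9^k)$. Both are positive constants.

\begin{lem}\label{corr}
With probability $1-o(1)$ it holds that $\sum_\pi f_\pi\chi_\pi\ge3\eta n\Delta^k$.
\end{lem}
\begin{proof}
Fix a cube $\pi=(u,v)$. We compute the sum of $(-1)^{|F|}$ over the sets $F$ of its edges that contain a directed path from $u$ to $v$. Group these sets by the set $D$ of corners reachable from $u$ by directed paths in $F$. Suppose that $D$ misses a corner $y$. Then $y\ne v$, so $y$ has an outgoing edge. Adding or removing this edge preserves $D$ and flips the sign. Hence the group contributes $0$.

Since the orientation is acyclic, all corners are reachable exactly when each corner $y\ne u$ has an incoming edge in $F$. The sets of incoming edges of these corners partition the edges of the cube. The sum of $(-1)^{|F'|}$ over the nonempty subsets $F'$ of any one of them is $-1$. So the total is $(-1)^{2^k-1}=-1$, which means that $\mathbb E[f_\pi\chi_\pi]=2^{-q}$.

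An edge lies in at most $\Delta^{k-1}$ cubes. Therefore the variance of $\sum_\pi f_\pi\chi_\pi$ is at most $Pq\Delta^{k-1}=o(P^2)$. By Chebyshev's inequality, with probability $1-o(1)$ the sum is at least $2^{-q-1}P\ge3\eta n\Delta^k$.
\end{proof}

\begin{lem}\label{score}
Let $\Lambda$ be a fixed list of $m\le\Delta^k$ entries in which no pair appears more than $\alpha$ times. Then $\Pr[\Psi(\Lambda)>\eta m/\alpha]\le3^k\exp(-\gamma m/\alpha^3)$.
\end{lem}
\begin{proof}
In each coordinate, the cubes of $\Lambda$ use at most $\Delta^k$ edges of $H$. Partition these edges into three forests by Lemma \ref{sparse}. This splits the cubes into $3^k$ classes, each of which uses a single forest in each coordinate.

We claim that the variables $\chi_\pi$ of the distinct cubes in a class are independent uniform signs. Root all trees of the forests. Let the depth of an edge be the depth of its child endpoint, and let the depth of a cube $\pi=(e_1,\dots,e_k)$ be the sum of the depths of the $e_i$. Let $y=(y_1,\dots,y_k)$, where $y_i$ is the child endpoint of $e_i$. Suppose that another cube $(e'_1,\dots,e'_k)$ of the class has the corner $y$. Then each $e'_i$ either equals $e_i$ or joins $y_i$ to a child, so that cube is strictly deeper than $\pi$. Order the class by nondecreasing depth. An edge of $\pi$ incident to $y$ belongs to no earlier cube, and thus $\chi_\pi$ is uniform given the earlier signs. This proves the claim.

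Write $\Psi(\Lambda)=\sum_\pi c_\pi\chi_\pi$. We have $|c_\pi|\le\alpha$ and $\sum|c_\pi|\le m$, so $\sum c_\pi^2\le\alpha m$. By Hoeffding's inequality, a class contributes more than $\eta m/(3^k\alpha)$ with probability at most $\exp(-\eta^2m/(2\cdot9^k\alpha^3))$. A union bound over the classes completes the proof.
\end{proof}

Combining these lemmas with the decomposition gives our first theorem.

\begin{thm}\label{exact}
There is a constant $c>0$ such that the following holds on the random graph $G$ above, which has $n=\mathrm{poly}(\Delta)$ vertices, for randomized algorithms with $T\ge1$ rounds and $S$ bits of advice.\\
(a) If $T\le c\Delta^{k-1}/\log n$ and $S\le c\Delta^k$, then a listing algorithm computes a proxy assignment with probability $o(1)$.\\
(b) If $\alpha\ge1$, $T\le c\Delta^{k-1}/(\alpha^6\log^2n)$ and $S\le c\Delta^k/\alpha^3$, then an additive algorithm is exact with redundancy $\alpha$ with probability $o(1)$.
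\end{thm}
\begin{proof}
We start with (b). Fix the random bits, and apply Lemma \ref{dec} with $U=W=V$, $M=\lfloor\eta\Delta^k\rfloor$ and $s=\lceil3\alpha^3\ln(2n)/\gamma\rceil$. Since $T\ge1$, we have $\alpha^6\log^2n\le c\Delta^{k-1}$. Hence $\alpha\le n$, $s^2\le\Delta^k$ and $M/\alpha^3\to\infty$. Also $J=O(c\Delta^k/\alpha^3)$, which is at most $\gamma M/(2\alpha^3)$ for a small enough $c$.

Call a list $\Lambda$ {\em bad} if no pair appears in it more than $\alpha$ times and $\Psi(\Lambda)>\eta|\Lambda|/\alpha$. By Lemma \ref{score}, the probability that a list in $\mathcal F$, or a product of two lists of length exactly $s$, is bad is at most
$$3^k\Big(2^Je^{-\gamma M/\alpha^3}+(2n)^{2s}e^{-\gamma s^2/\alpha^3}\Big)=o(1).$$
Assume that none of these lists is bad, and that the inequality of Lemma \ref{corr} holds. Suppose for contradiction that the execution is exact with redundancy $\alpha$. Then the total score of its terms is $\sum_\pi f_\pi\chi_\pi\ge3\eta n\Delta^k$.

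On the other hand, each block of the decomposition has score at most $\eta/\alpha$ per entry. The same holds for each product $A\times B$, by averaging over all choices of $s$ entries of $A$ and $s$ entries of $B$. Each leftover term has score at most $1$. So the total score is at most $(\eta/\alpha)\cdot\alpha n\Delta^k+nM\le2\eta n\Delta^k$, a contradiction.

For (a), use the same argument with $\alpha=1$. There are no products, and $J=S+O(T\Delta\log n)=O(c\Delta^k)$.
\end{proof}

\section{Overcounting by $o(\log\Delta)$ requires $\Delta^{k-1-o(1)}$ rounds}\label{secover}

\subsection{High level description}

The parity test relies on exact counts, so we need another construction. In it, the number of short paths between a source and a sink is roughly Poisson with mean $\lambda$. A fraction of about $\lambda e^{-\lambda}$ of the pairs have exactly one path. Intuitively, a vertex that lists a pair knows one of its paths and little about the others. So only a fraction $O(e^{-\lambda})$ of its list should have no second path. To cover all pairs with a single path, the lists must then be $\Omega(\lambda)$ times too long.

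The parameters are
$$\lambda=200k\alpha,\quad\theta=e^{-\lambda},\quad\ell=k\log_2\Delta,\quad L=\big\lceil\lambda(24\ell/\theta)^k\big\rceil,\quad p=(\lambda/L)^{1/k},\quad\beta=\ell/L.$$
We assume that $L\le\Delta^{1/4}$, which will follow from the hypothesis of Theorem \ref{over}. Let $d=\lfloor\Delta/L\rfloor$ and $N=d^k$. The definitions give
\begin{equation}\label{par}
p\le\frac{\theta}{24\ell},\qquad24\beta\le\frac\theta\lambda,\qquad L\ge\max\{10\lambda^2,\,k/\theta^2\},\qquad L^4\le N\le2^\ell.
\end{equation}
For a map $g:[N]\to[d]^k$, let $g^a(u)$ denote the first $a$ digits of $g(u)$.

\begin{lem}\label{hash}
There are bijections $g_1,\dots,g_L:[N]\to[d]^k$ such that for all $a\in[k]$ and all $A\subseteq[N]$ with $|A|\le\beta d^a$,
$$\sum_{i=1}^L\big(|A|-|g_i^a(A)|\big)\le12\ell|A|.$$
\end{lem}
\begin{proof}
Choose the bijections uniformly and independently, and reveal their values on $A$ one by one. The sum counts the steps at which a prefix of length $a$ repeats an earlier prefix of the same bijection. Given the past, a step does so with probability at most $|A|d^{k-a}/(N-|A|)\le2\beta$. So the sum is dominated by a binomial variable of mean $2\ell|A|$. It exceeds $12\ell|A|$ with probability at most $(e/6)^{12\ell|A|}\le N^{-12|A|}$. The union bound over $a$ and nonempty $A$ is at most $k\sum_{m\ge1}N^{-11m}<1$.
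\end{proof}

The sources $U$ and the sinks $W$ are disjoint copies of $[N]$. The skeleton is the union, over all $(u,v)\in U\times W$ and $i\in[L]$, of the paths
$$Q_i(u,v):\quad u,\ \big(i,g_i^{k-1}(u),g_i^1(v)\big),\ \big(i,g_i^{k-2}(u),g_i^2(v)\big),\ \dots,\ \big(i,g_i^1(u),g_i^{k-1}(v)\big),\ v.$$
Thus it consists of $L$ butterflies that share only their sources and sinks. Sources and sinks have degree $Ld\le\Delta$, and other vertices have degree $2d\le\Delta$. There are $n=2N+(k-1)LN\le kLN\le\Delta^k$ vertices.

The $j$-th edge of $Q_i(u,v)$ is said to have {\em level} $j$. It determines, and is determined by, the triple $\big(i,g_i^{k-j+1}(u),g_i^j(v)\big)$. In particular, each edge lies on $d^{k-1}$ of the paths. The skeleton is layered, and the $Q_i(u,v)$ are its only paths of length at most $k$ from $u$ to $v$.

Each edge survives in $G$ independently with probability $p$. For $\pi\in U\times W$, let $X_\pi$ be the number of paths $Q_i(\pi)$ all of whose edges survive. It has distribution $\mathrm{Bin}(L,\lambda/L)$, and $\pi$ is close exactly when $X_\pi\ge1$. We call $\pi$ {\em lonely} if $X_\pi=1$.

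\subsection{Proof of the lower bound}

Let $\mathcal E_j$ be the event that, for every $\pi\in U\times W$, the number of paths $Q_i(\pi)$ whose edges outside level $j$ all survive lies in $[(\lambda-1)/p,(\lambda+1)/p]$. Let $\mathcal E=\bigcap_{j=1}^k\mathcal E_j$.

\begin{lem}\label{typical}
With probability $1-o(1)$, the event $\mathcal E$ holds and at least $\lambda\theta N^2/2$ pairs are lonely.
\end{lem}
\begin{proof}
Each of the $kN^2$ numbers in the definition of $\mathcal E$ is binomial with mean $Lp^{k-1}=\lambda/p$. By the Chernoff bound and (\ref{par}), it leaves its interval with probability at most $2e^{-1/(3\lambda p)}\le2e^{-8\ell}\le2N^{-8}$.

A pair is lonely with probability $\lambda(1-\lambda/L)^{L-1}\ge\lambda\theta(1-\lambda^2/L)\ge0.9\lambda\theta$. Its paths share edges with those of at most $kLd^{k-1}$ pairs. Hence the number of lonely pairs has variance at most $kLN^3/d$, which is $o(\theta^2N^4)$ by (\ref{par}). Chebyshev's inequality applies.
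\end{proof}

The paths of different pairs overlap heavily. The next lemma shows that in a set of up to $\beta^2N$ pairs, most pairs still have a level at which most of their edges are new.

\begin{lem}\label{fresh}
Every $\mathcal P\subseteq U\times W$ with $|\mathcal P|\le\beta^2N$ can be partitioned into ordered sets $\mathcal P_1,\dots,\mathcal P_k$ with the following property. Call $(\pi,i)\in\mathcal P_j\times[L]$ {\em stale} if the level-$j$ edge of $Q_i(\pi)$ lies on $Q_i(\pi')$ for an earlier $\pi'\in\mathcal P_j$. Then at most $24\ell|\mathcal P_j|$ elements of $\mathcal P_j\times[L]$ are stale.
\end{lem}
\begin{proof}
Let $W_u=\{v:(u,v)\in\mathcal P\}$. Put each source $u$ with $W_u\ne\emptyset$ into $U_j$, for the least $j\ge1$ such that $|W_u|\le\beta d^j$. This $j$ is at most $k$. Let $\mathcal P_j$ consist of the pairs whose source is in $U_j$. We have $|U_j|\le\beta d^{k-j+1}$. For $j=1$ this follows from $|U_1|\le|\mathcal P|$. For $j\ge2$ it holds because each source in $U_j$ has more than $\beta d^{j-1}$ pairs.

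Order $U_j$ as $u_1,u_2,\dots$ so that $w_t=|W_{u_t}|$ is nonincreasing. Order $\mathcal P_j$ by source, and then by sink. If $((u,v),i)$ is stale, then one of the following holds:\\
(1) an earlier $v'\in W_u$ has $g_i^j(v')=g_i^j(v)$;\\
(2) an earlier $u'\in U_j$ has $g_i^{k-j+1}(u')=g_i^{k-j+1}(u)$.

By Lemma \ref{hash}, applied to each $W_u$, case (1) occurs at most $12\ell|\mathcal P_j|$ times. Let $r_t$ be the number of indices $i$ for which (2) holds for $u_t$. Lemma \ref{hash}, applied to $\{u_1,\dots,u_t\}$, gives $r_1+\dots+r_t\le12\ell t$ for every $t$. Since the $w_t$ are nonincreasing, summation by parts shows that case (2) occurs $\sum_tr_tw_t\le12\ell\sum_tw_t=12\ell|\mathcal P_j|$ times.
\end{proof}

Call a list of $m$ entries from $U\times W$ {\em exceptional} if all its pairs are close and it contains more than $21k\theta m$ distinct lonely pairs. Signs play no role here.

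\begin{lem}\label{lonely}
For a fixed list of $m\le\beta^2N$ entries, the probability that $\mathcal E$ holds and the list is exceptional is at most $ke^{-24\beta m}$.
\end{lem}
\begin{proof}
Apply Lemma \ref{fresh} to the set of pairs in the list. If the list is exceptional, then for some $j$ all pairs in $\mathcal P_j$ are close and more than $21\theta m$ of them are lonely. We bound the probability that this occurs together with $\mathcal E_j$, for a fixed $j$.

Call $\pi\in\mathcal P_j$ {\em good} if $(\pi,i)$ is stale for at most $1/p$ indices $i$. This does not depend on $G$. By (\ref{par}), at most $24\ell mp\le\theta m$ pairs of $\mathcal P_j$ are not good. Fix all edges outside level $j$ in any way that satisfies $\mathcal E_j$. Go over $\mathcal P_j$ in order, and for each pair reveal the level-$j$ edges of its $L$ paths.

When we reach a good pair $\pi$, write $X_\pi=X'+Y$, where $X'$ counts the surviving paths with stale indices. The value $X'$ is already known. The level-$j$ edges of the other paths are distinct and unrevealed. So, given the past, $Y$ has distribution $\mathrm{Bin}(b,p)$ for some $b$ with $\lambda-2\le bp\le\lambda+1$. Let $y_0=\Pr[Y=0]$. Then
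$$y_0\le e^2\theta\qquad\mbox{and}\qquad\Pr[Y=1]=y_0\cdot\frac{bp}{1-p}\le2\lambda y_0.$$
Let $\tau=1/(2\lambda)$. Define $Z_\pi=0$ if $X_\pi=0$, $Z_\pi=1+\tau$ if $X_\pi=1$, and $Z_\pi=1$ otherwise. The expectation of $Z_\pi$ given the past is $1-y_0+\tau\Pr[Y=1]\le1$ if $X'=0$. It is $1+\tau y_0$ if $X'=1$, and it is $1$ if $X'\ge2$. In every case it is at most $\exp(e^2\tau\theta)$. Therefore the product $Z$ of the $Z_\pi$ over the good pairs satisfies $\mathbb E[Z]\le\exp(e^2\tau\theta m)$.

In the event under consideration no factor of $Z$ is $0$, and more than $20\theta m$ good pairs are lonely. So $Z\ge(1+\tau)^{20\theta m}\ge\exp(10\tau\theta m)$. By Markov's inequality and (\ref{par}), this has probability at most $\exp(-(10-e^2)\tau\theta m)\le e^{-\theta m/\lambda}\le e^{-24\beta m}$. Summing over $j$ completes the proof.
\end{proof}

We can now count the lonely pairs that a fast algorithm covers.

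\begin{thm}\label{over}
There is a constant $C$ such that the following holds. Let $\alpha\ge1$, $T\ge1$ and $S+T\Delta\le\Delta^k/(2^\alpha\log\Delta)^C$. On the random graph $G$ above, which has $n\le\Delta^k$ vertices, a randomized listing or additive algorithm with $T$ rounds and $S$ bits of advice overcounts by at most $\alpha$ with probability $o(1)$.
\end{thm}
\begin{proof}
Choose $C$ so that $(2^\alpha\log\Delta)^C\ge L^{4k}$ for all $\alpha\ge1$. Then $\Delta\le S+T\Delta\le\Delta^k/L^{4k}$, so indeed $L\le\Delta^{1/4}$. Also $\alpha\le L\le n$.

Fix the random bits, and apply Lemma \ref{dec} with $s=L$ and $M=\lfloor N/L^2\rfloor$. By (\ref{par}), $s^2\le M\le\beta^2N$. Using $\log n\le\ell$, $\Delta^k\le(2L)^kN$ and $k\ge2$, we obtain
$$J=O\big(L\ell\cdot\Delta^k/L^{4k}\big)=O(\ell N/L^5)=o(\beta M).$$
By Lemma \ref{lonely}, the probability that $\mathcal E$ holds and that some list in $\mathcal F$, or some product of $s$ sources and $s$ sinks, is exceptional is at most
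$$k2^Je^{-24\beta M}+kN^{2L}e^{-24\ell L}=o(1).$$
So with probability $1-o(1)$ none of these lists is exceptional and the conclusion of Lemma \ref{typical} holds. Assume this, and suppose that the execution overcounts by at most $\alpha$.

The pairs in $U\times W$ then have at most $\alpha N^2$ terms. All of these belong to close pairs, and every lonely pair has a term. A block contains at most $21k\theta M$ lonely pairs. A product $A\times B$ with $|A|,|B|\ge s$ is covered by at most $4|A||B|/s^2$ of its $s\times s$ subproducts, so it contains at most $84k\theta|A||B|$ lonely pairs. The number of leftover terms is at most $nM\le kN^2/L\le\theta N^2$. Thus the number of lonely pairs is at most $(84k\alpha+1)\theta N^2<\lambda\theta N^2/2$. This contradicts Lemma \ref{typical}.
\end{proof}

\section{Summation by unrestricted algorithms}\label{secgen}

In this section the values are integers modulo $n$, and algorithms may process them in any way. Algorithms have to succeed with probability at least $2/3$.

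\subsection{Repeated summation on a known graph}

\begin{thm}\label{repeat}
Summation of $R$ input vectors requires $\Omega(R\cdot\Delta^{\lceil k/2\rceil-1}/\log\Delta)$ rounds, even if all vertices know $G$.
\end{thm}
\begin{proof}
For $k=2$ a single edge gives $\Omega(R)$. Otherwise, let $r=\lceil k/2\rceil-1\ge1$ and $b=\lfloor r\log_2(\Delta-1)\rfloor$. Create a source and a sink for every nonempty subset of $[b]$. For each $i\in[b]$, build a tree with at most $\Delta-1$ children per vertex whose leaves, all at depth $r$, are the sources containing $i$. Build such a tree for the sinks containing $i$ as well, and join the two roots by a path of length $k-2r\in\{1,2\}$. All inner vertices are new. The degrees are at most $\Delta$, and a source $A$ is close to a sink $B$ exactly when $A\cap B\ne\emptyset$.

Give the sources uniformly random values, and the other vertices zeros. Let $y_B$ be the sum at sink $B$, and let $y_\emptyset=0$. Then $y_{[b]}-y_B=\sum_{A\subseteq[b]\setminus B}x_A$. By induction on $|A|$, the sums at the sinks determine all $x_A$. The sinks are separated from the sources by $b$ edges. Hence, with the random bits fixed, a $T$-round algorithm is correct on at most $2^{O(Tb\log n)}$ of the $n^{R(2^b-1)}$ inputs. This gives $T=\Omega(R2^b/b)$.
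\end{proof}

An additive algorithm becomes an ordinary one when its tokens are evaluated modulo $n$. An additive algorithm for $R$ vectors yields one for a single vector when the values of the other vectors are deleted from all tokens. So Theorems \ref{exact}(b) and \ref{repeat}, together with Appendix A, give the following.

\begin{col}
For additive algorithms without advice that are exact with redundancy $\mathrm{polylog}(\Delta)$ on each vector, the worst-case complexity of summing $R\ge1$ vectors on graphs of maximum degree at most $\Delta$ is $\tilde\Theta(\Delta^{k-1}+R\cdot\Delta^{\lceil k/2\rceil-1})$ rounds.
\end{col}

\subsection{A single summation on an unknown graph}

For even $k$, no algorithm eliminates the first term of (\ref{upper}) altogether. We show this by stretching the construction of \cite{FHW12}.

\begin{thm}\label{degree}
For even $k$, computing the degree of every vertex in $G^k$ requires $\Omega(\Delta^{k/2}/\log n)$ rounds without advice, on graphs with $n=O(\Delta^{k-1})$.
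\end{thm}
\begin{proof}
Let $d=\Delta-1$ and $m=d^{k/2}$. Alice and Bob hold sets $I_A,I_B\subseteq[m]^2$. Deciding whether they are disjoint, with probability $2/3$, requires $\Omega(m^2)$ bits of communication \cite{R92}. Alice builds complete $d$-ary trees of depth $k/2-1$ with roots $a_1,\dots,a_m,a'_1,\dots,a'_m$. For each $(i,j)\in I_A$ she joins leaf number $\lceil j/d\rceil$ of $a_i$ to leaf number $\lceil i/d\rceil$ of $a'_j$. Bob does the same for $I_B$, with roots $b_i,b'_j$. The cut consists of the $2m$ edges $a_ib_i$ and $a'_jb'_j$. All degrees are at most $\Delta$.

Within Alice's side, the distance from $a_i$ to any other root is at least $k-1$. Equality holds exactly for the roots $a'_j$ with $(i,j)\in I_A$. The same is true for Bob. So a path of length at most $k$ from $a_i$ is of one of three kinds. It stays on Alice's side, or it starts with $a_ib_i$ and stays on Bob's side, or it ends with $a'_jb'_j$ for some $(i,j)\in I_A$. Alice can count the vertices reached by the first kind, and Bob can count those reached by the second. The third kind adds one new vertex for each $(i,j)\in I_A\setminus I_B$.

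The players simulate the algorithm using $O(Tm\log n)$ bits, and Bob sends the total of his counts. From the degrees of the $a_i$ in $G^k$, Alice learns $|I_A\setminus I_B|$, and thus $|I_A\cap I_B|$. Hence $T=\Omega(m/\log n)$.
\end{proof}

The next lemma shows that reductions of this kind cannot give more than $O(\Delta^{\lfloor k/2\rfloor})$ rounds.

\begin{lem}\label{twoparty}
Let $(V_A,V_B)$ be a partition of $V$ with $c$ cut edges. Suppose that each of two players knows the values of its vertices and the edges touching them. With $O(c\Delta^{\lfloor k/2\rfloor}\log n)$ bits of communication, they can list every close pair exactly once and compute the sums at their own vertices.
\end{lem}
\begin{proof}
Components without cut edges need no communication. In the others, define the height $\delta(x)=\mathrm{dist}(x,V_B)-\frac12$ for $x\in V_A$, and $\delta(x)=\frac12-\mathrm{dist}(x,V_A)$ for $x\in V_B$. Heights of neighbors differ by at most $1$. The players exchange all edges touching a vertex with $|\delta|<\lfloor k/2\rfloor$, together with the heights and values of their endpoints. There are $O(c\Delta^{\lfloor k/2\rfloor})$ such edges.

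Assign a close pair $(u,v)$ to Alice if $\delta(u)+\delta(v)\ge0$, and to Bob otherwise. If the pair is Alice's, then every edge $xy$ of a shortest path between $u$ and $v$ satisfies $\delta(x)+\delta(y)\ge-(k-1)$. Heights are odd multiples of $\frac12$, so one of $x,y$ has height greater than $-\lfloor k/2\rfloor$. Hence Alice knows the edge, and the heights and values of its endpoints. So she can list her pairs, and symmetrically Bob can list his. Finally, each player sends one partial sum for each vertex of the other side that it knows.
\end{proof}

\section*{Conclusion}

Meeting in the middle covers the edges of $G^k$ quickly, but removing the duplicates costs nearly as much as collecting entire $k$-hop-neighborhoods. For proxy assignment and for additive summation of low redundancy, this answers the question of \cite{BG23} in the negative. Our results give no lower bound for coloring, where coarse upper bounds on counts often suffice.

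Two questions remain. The first is the complexity of a single summation by unrestricted algorithms for $k\ge3$, which lies between $\tilde\Omega(\Delta^{\lfloor k/2\rfloor})$ and $O(\Delta^{k-1})$. For related cycle-detection problems, sufficiently strong CONGEST lower bounds are known to imply new circuit lower bounds \cite{EFFKO19}. The second is whether overcounting by $\mathrm{polylog}(\Delta)$ permits a polynomial speedup. Theorem \ref{over} does not exclude this.

\begin{thebibliography}{99}
\bibitem{ACK16} A. Abboud, K. Censor-Hillel, S. Khoury. Near-linear lower bounds for distributed distance computations, even in sparse networks. DISC 2016.
\bibitem{BG23} L. Barenboim, U. Goldenberg. Speedup of distributed algorithms for power graphs in the CONGEST model. arXiv:2305.04358.
\bibitem{BCMPP20} R. Bar-Yehuda, K. Censor-Hillel, Y. Maus, S. Pai, S. Pemmaraju. Distributed approximation on power graphs. PODC 2020.
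\bibitem{CRVW02} M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. STOC 2002.
\bibitem{C97} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci. 55, 1997.
\bibitem{DHW16} B. Dissler, S. Holzer, R. Wattenhofer. Distributed local multi-aggregation and centrality approximation. arXiv:1605.06882.
\bibitem{EFFKO19} T. Eden, N. Fiat, O. Fischer, F. Kuhn, R. Oshman. Sublinear-time distributed algorithms for detecting small cliques and even cycles. DISC 2019.
\bibitem{FGJKKK16} M. Find, M. G\"o\"os, M. J\"arvisalo, P. Kaski, M. Koivisto, J. Korhonen. Separating OR, SUM, and XOR circuits. arXiv:1304.0513.
\bibitem{FHN24} M. Flin, M. Halld\'orsson, A. Nolin. Decentralized distributed graph coloring II: degree+1-coloring virtual graphs. arXiv:2408.11041.
\bibitem{FHN20} P. Fraigniaud, M. Halld\'orsson, A. Nolin. Distributed testing of distance-$k$ colorings. SIROCCO 2020.
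\bibitem{F81} M. Fredman. A lower bound on the complexity of orthogonal range queries. J. ACM 28, 1981.
\bibitem{FHW12} S. Frischknecht, S. Holzer, R. Wattenhofer. Networks cannot compute their diameter in sublinear time. SODA 2012.
\bibitem{HKM20} M. Halld\'orsson, F. Kuhn, Y. Maus. Distance-2 coloring in the CONGEST model. PODC 2020.
\bibitem{IL17} T. Izumi, F. Le Gall. Triangle finding and listing in CONGEST networks. PODC 2017.
\bibitem{MPU23} Y. Maus, S. Peltonen, J. Uitto. Distributed symmetry breaking on power graphs via sparsification. PODC 2023.
\bibitem{M79} K. Mehlhorn. Some remarks on Boolean sums. Acta Informatica 12, 1979.
\bibitem{PRS18} G. Pandurangan, P. Robinson, M. Scquizzato. On the distributed complexity of large-scale graph computations. SPAA 2018.
\bibitem{P80} N. Pippenger. On another Boolean matrix. Theor. Comput. Sci. 11, 1980.
\bibitem{R92} A. Razborov. On the distributional complexity of disjointness. Theor. Comput. Sci. 106, 1992.
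\bibitem{SP78} A. Satyanarayana, A. Prabhakar. New topological formula and rapid algorithm for reliability analysis of complex networks. IEEE Trans. Reliability 27, 1978.
\bibitem{SW73} D. Slepian, J. Wolf. Noiseless coding of correlated information sources. IEEE Trans. Inf. Theory 19, 1973.
\end{thebibliography}

\appendix
\section{$R$ summations in $O(\Delta^{k-1}+R\cdot\Delta^{\lceil k/2\rceil-1})$ rounds}

For completeness, we give a version of the algorithm of \cite{BG23} that covers both parities of $k$. Let $b=\lfloor k/2\rfloor$. A path of length at most $k$ is described by $O(\log n)$ bits, and an edge lies on $O(\Delta^{k-1})$ such paths. So one message can be sent along every such path within $O(\Delta^{k-1})$ rounds in total.

In this way each vertex $v$ learns all paths of length at most $k$ that end at $v$. It selects a BFS tree $T_v$ of depth at most $k$, and announces each path from its root along that path. The proxy of $(u,v)$ is the ancestor of $u$ at depth $b$ in $T_v$, or $u$ itself if its depth is at most $b$. This is a proxy assignment.

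To sum a vector, every value is forwarded to distance $\lceil k/2\rceil$ together with the ID of its owner. This takes $O(\Delta^{\lceil k/2\rceil-1})$ rounds, and the proxy of $(u,v)$ receives $x_u$. For each $v$, each vertex adds up the values $x_u$ of the pairs $(u,v)$ whose proxy it is. These partial sums are added level by level along the top $b$ levels of $T_v$. An edge belongs to the top $b$ levels of $O(\Delta^{b-1})$ trees, so this takes $O(\Delta^{b-1})$ rounds. The algorithm is deterministic and additive, and it is exact with redundancy $1$.

\end{document}
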